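# The Effective Kernel of Automatic Debiasing for Continuous Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automatic debiasing weights for a dose-response function multiply a kernel in the treatment by a Lasso fit that balances covariates. We show that balancing changes the kernel. When the dictionary is proportional to the local sample size, a kernel $K$ acts as a normalized version of $K/(1+cK)$, where $c$ is determined by the number of selected terms. This holds at every penalty level, and it implies that a Gaussian kernel trims like a uniform one when many terms are selected. We prove asymptotic normality with a new bias constant. Under exact balance we find the variance and the optimal kernel. It is not the Epanechnikov kernel, and beyond an explicit threshold it becomes singular. Finally, a difference of two balanced estimators removes the first-order cost of balancing to any desired accuracy.

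## 1 Introduction

This paper asks which kernel is really being used when a continuous treatment effect is estimated with automatic debiasing weights. An economist who studies hours of job training must decide how tightly to localize around the treatment level of interest, and how many functions of the covariates to balance. These choices are usually made separately. We show that the second can override the first.

Klosin (2021) estimates the average dose-response function with weights $K_h(T-t)\hat\alpha(X)$. Here $\hat\alpha$ is a kernel-weighted Lasso estimate of the multiplicative inverse of the generalized propensity score (MIGPS), following Chernozhukov, Newey and Singh (2022). That paper stresses that the weights balance covariates, and it uses a Gaussian kernel to avoid the implicit trimming of a bounded one. These two aims compete. Balancing $s$ functions generally takes at least $s$ observations, while the kernel supplies about $N=nhf_T(t)$. In Klosin's simulations $N$ is below 200 and the dictionary is a fifth-order polynomial in 100 covariates.

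We therefore let the dictionary size $p$ be proportional to $N$. There are four results.

1. **The effective kernel.** If the Lasso selects $\hat s$ terms, the balancing weights are spread over treatment levels according to an explicit kernel determined by $K$ and $\hat s/N$. For a Gaussian $K$ and large $\hat s/N$, it is nearly uniform on the $\hat s$ observations closest to $t$. Out of sample, as in cross-fitting, the weights keep their shape but have too much mass.
2. **Normality.** The estimator that uses the balancing weights remains asymptotically normal, although $\hat\alpha$ can be inconsistent. Its bias is that of the effective kernel.
3. **The best kernel.** Under exact balance we solve for the kernel with the smallest asymptotic mean square error. No choice of kernel and bandwidth reduces the bias below order $(p/n)^2$.
4. **A remedy.** Two kernels together balance exactly and come arbitrarily close to the risk of the estimator that knows both nuisance parameters.

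Existing doubly robust theory for this parameter relies on consistent nuisance estimates (Kennedy et al., 2017; Colangelo and Lee, 2020; Klosin, 2021; Bonvini and Kennedy, 2022). Sengupta and Imai (2026) balance a fixed basis within bins of a continuous treatment. Kreiss and Rothe (2023) allow many covariates in a local regression under sparsity, and recover the usual kernel constants. Proportional asymptotics without localization are studied by Cattaneo, Jansson and Newey (2018), and by Jiang et al. (2022), who find variance inflation for binary treatments. To our knowledge, the smoothing bias and the choice of kernel have not been worked out in this regime.

Several of our tools have a history. The map $k\mapsto k/(1+ck)$ is familiar from weighted covariance matrices (Silverstein and Bai, 1995) and the high-dimensional bootstrap (El Karoui and Purdom, 2018). We use the leave-one-out method of El Karoui et al. (2013). For the Lasso, related leave-one-out and degrees-of-freedom formulas appear in Rahnama Rad and Maleki (2020) and Bellec and Zhang (2022). Han and Shen (2023) and Zhang et al. (2026) treat non-Gaussian designs. Our proof uses a feature of localization: observations outside the window randomize the balancing target enough to stabilize the selected set. This lets us cover polynomial dictionaries without any Gaussian approximation.

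Section 2 gives the setup and Section 3 the identifying assumptions. Section 4 defines the estimator and its effective kernel. Section 5 states the results, Section 6 evaluates them numerically, and Section 7 concludes. Proofs are in the appendices.

## 2 Setup

### 2.1 Notation

We observe $n$ independent copies $W_i=(X_i,T_i,Y_i)$ of covariates, a scalar treatment and an outcome. Their distribution may change with $n$, but constants $c,C>0$ do not. Let $\gamma_0(s,x)$ and $\sigma^2(s,x)$ be the mean and variance of $Y$ given $T=s$ and $X=x$. Let $f(s|x)$ be the conditional density of $T$.

Fix a treatment level $t$. The MIGPS is $\alpha_0(x)=1/f(t|x)$. For a bandwidth $h$, put
$$f_0=E[f(t|X)],\qquad N=nhf_0,\qquad u_i=(T_i-t)/h,\qquad K_h(\cdot)=h^{-1}K(\cdot/h).$$
We write $\mu_2(G)=\int u^2G(u)\,du$. The Euclidean norm is $|\cdot|$ and the $\ell_q$ norm is $|\cdot|_q$. We use $\|\cdot\|$ for the $L_2(F_X)$ norm of a function and the operator norm of a matrix.

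### 2.2 Parameter of Interest

The target is $\beta_t=E[\gamma_0(t,X)]$. With derivatives taken in the treatment, define
$$B_0(x)=\tfrac12\partial_t^2\gamma_0(t,x)+\partial_t\gamma_0(t,x)\frac{\partial_tf(t|x)}{f(t|x)},$$
$$B=E[B_0(X)],\qquad V=E[\sigma^2(t,X)\alpha_0(X)],\qquad U=E[\sigma^2(t,X)\mid T=t]\,E[\alpha_0(X)].$$
We suppose that $B,V,U$ converge, and use the same letters for their limits. Under homoskedasticity $U=V$. The usual theory gives a bias of $h^2B\mu_2(K)$ and a variance of $V\int K^2/(nh)$.

## 3 Identification

**Assumption 1** (Identification). The potential outcomes satisfy $Y=Y(T)$ and $Y(t)\perp T\mid X$, and $f(t|x)\ge1/C$.

Under this assumption $\beta_t=E[Y(t)]$. The proofs use only the overlap condition, together with smoothness in the treatment.

**Assumption 2** (Smoothness). Uniformly in $(s,x)$, the density $f(s|x)$ and its first two derivatives in $s$ are bounded, and so are $\gamma_0(s,x)$ and its first three. The variance $\sigma^2(s,x)$ is at least $1/C$ and is $C$-Lipschitz in $s$. Also $E[Y^4|T,X]\le C$.

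## 4 Learning Problem

### 4.1 Estimation

**Stage 1.** Let $b(x)\in\mathbb R^p$ be a dictionary, and write $b_i=b(X_i)$. Klosin's estimator is $\hat\alpha=b'\hat\rho$, where
$$\hat\rho=\arg\min_\rho\{-2\hat M'\rho+\rho'\hat Q\rho+2r_L|\rho|_1\},\qquad \hat M=\frac1n\sum_ib_i,\qquad \hat Q=\frac1n\sum_iK_h(T_i-t)b_ib_i'.$$
The penalty $r_L\ge0$ is any deterministic sequence. We set $\hat\rho=0$ if $\hat Q$ is singular, an event whose probability will vanish. The weights and their balancing property are
$$w_i=\frac1nK_h(T_i-t)\hat\alpha(X_i),\qquad \Big|\hat M-\sum_iw_ib_i\Big|_\infty\le r_L.\tag{1}$$
Let $\hat s$ be the number of nonzero coefficients, with $\hat s=p$ when $r_L=0$. We call $\hat\kappa=\hat s/N$ the *load*. In practice $N$ can be replaced by $\sum_iK(u_i)$.

**Stage 2.** Given an estimate $b'\hat\theta$ of $\gamma_0(t,\cdot)$, set
$$\hat\beta_t=\hat M'\hat\theta+\sum_iw_i(Y_i-b_i'\hat\theta).\tag{2}$$
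This is Klosin's debiased moment evaluated without cross-fitting, on the sample where (1) holds, as in Athey, Imbens and Wager (2018). When $r_L=0$ it does not depend on $\hat\theta$. It is then the average prediction from kernel-weighted least squares (compare Bruns-Smith et al., 2023).

### 4.2 The Effective Kernel

Let $\bar\kappa\in(0,\infty]$ be the Lebesgue measure of $\{K>0\}$. For $0\le k<\bar\kappa$, define
$$G_k(u)=\frac{\Lambda_kK(u)}{1+k\Lambda_kK(u)},\qquad\text{with }\Lambda_k\text{ chosen so that }\int G_k=1.\tag{3}$$
As a function of $\Lambda_k$, the integral increases from zero to $\bar\kappa/k>1$, so the solution is unique. It is continuous and strictly increasing in $k$. At zero load, $\Lambda_0=1$ and $G_0=K$. At positive load the kernel is flattened, and $G_k<1/k$.

## 5 Asymptotic Normality

### 5.1 Stage 1

**Assumption 3** (Dictionary). The first coordinate of $b$ is 1, and $|b(X)|_\infty\le C$. The eigenvalues of $\Sigma=E[bb']$ lie in $[1/C,C]$. For every $v$, $E(v'b)^4\le C|v|^4$. Finally,
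$$\sup_{\|A\|\le1}E\,|b'Ab-\operatorname{tr}(A\Sigma)|=o(p).\tag{4}$$

**Example.** Let $X$ be uniform on $[0,1]^q$ with $q\to\infty$. Let $b$ list all products of normalized Legendre polynomials of total degree at most five. The fourth-moment bound is hypercontractivity. Each covariate enters $O(p/q)$ terms and each term involves at most five covariates, so the Efron–Stein inequality gives $\operatorname{Var}(b'Ab)=O(p^2/q)$. This proves (4).

Assumption 3 is preserved if $F_X$ is reweighted by a density bounded above and away from zero. It excludes local bases such as cell indicators.

**Assumption 4** (Kernel and bandwidth). $K$ is a fixed symmetric density with $K(u)\le Ce^{-|u|/C}$. Also $nh^2\to\infty$, $nh^5=O(1)$, and $p/N\to\kappa\in(0,\bar\kappa)$.

For the Gaussian kernel, every finite $\kappa>0$ is allowed.

**Theorem 5.1** (Effective kernel). *Let Assumptions 1–4 hold. Let $\phi$ be a fixed measurable function of polynomial growth, and let $g$ be nonrandom with $|g|\le C$. For every penalty sequence,*
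$$\sum_iw_i\phi(u_i)g(X_i)=\Big(\int\phi\,G_{\hat\kappa}\Big)\sum_iw_ig(X_i)+o_p(1),\tag{5}$$
$$\int \frac{\hat\alpha(x)}{\alpha_0(x)}\,g(x)\,dF_X(x)=\Lambda_{\hat\kappa}\sum_iw_ig(X_i)+o_p(1).\tag{6}$$
*If $r_L\sqrt p\to0$, then $\hat\kappa\to_p\kappa$.*

By (5), the weights follow the kernel $G_{\hat\kappa}$ within every covariate subgroup. The dictionary, the penalty and the confounding affect this shape only through the load.

The last statement covers the penalty of order $\sqrt{\log p/n}$ used in Klosin's simulations, which is smaller than the penalty required by that paper's theory. In our regime it selects all but a vanishing fraction of the dictionary.

**Corollary 5.2** (The Gaussian kernel trims). *For the Gaussian kernel, as $k\to\infty$,*
$$\int\Big|G_k(u)-\tfrac1k1\{|u|\le k/2\}\Big|\,du=O(k^{-2}),\qquad \mu_2(G_k)\sim\frac{k^2}{12},\qquad \log\Lambda_k\sim\frac{k^2}8 .$$

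The window $|u|\le\hat\kappa/2$ contains $\hat s+o_p(N)$ observations. Its width in treatment units is $\hat s/(nf_0)$, in which $h$ does not appear.

Equation (6) describes what cross-fitting does instead. If $r_L\to0$, then $\sum_iw_i\to_p1$, so $\hat\alpha/\alpha_0$ has mean $\Lambda_{\hat\kappa}+o_p(1)$ on new data. A constant regression error is then multiplied by about $1-\Lambda_{\hat\kappa}$. Once $\Lambda_{\hat\kappa}>2$, the cross-fitted correction enlarges the error that it is meant to remove.

### 5.2 Stage 2

**Assumption 5** (Approximation). There are nonrandom $\theta$ and $\theta_B$ with
$$\|\gamma_0(t,\cdot)-b'\theta\|=o(N^{-1/2}),\qquad \|B_0-b'\theta_B\|\to0,$$
$$r_L|\hat\theta-\theta|_1=o_p(N^{-1/2}),\qquad r_L(1+|\theta_B|_1)\to0.$$

The second line is automatic when $r_L=0$, so exact balance needs no sparsity.

To estimate the variance, let $\tilde\gamma$ be the least squares fit of $Y$ on $b(X)$ among observations with $|T_i-t|\le\sqrt h$, truncated at a fixed bound for $|\gamma_0|$. Put $\hat V_t=nh\sum_iw_i^2\{Y_i-\tilde\gamma(X_i)\}^2$.

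**Theorem 5.3** (Asymptotic normality). *Under Assumptions 1–5, $\hat V_t$ and $1/\hat V_t$ are $O_p(1)$, and*
$$\sqrt{nh/\hat V_t}\,\big\{\hat\beta_t-\beta_t-h^2B\mu_2(G_{\hat\kappa})\big\}\to_dN(0,1).$$

The target is still $\beta_t$, so trimming in the treatment does not change the population.

The usual bias constant can be badly wrong, however. Suppose $K$ is nonincreasing in $|u|$ and is not uniform. For $k'>k$, the ratio $G_{k'}/G_k$ is nondecreasing in $|u|$ and nonconstant, so $\mu_2(G_k)$ strictly increases with $k$. A bias correction based on $\mu_2(K)$ therefore leaves a bias of order $h^2$ when $B\ne0$ and the load stays positive.

Under exact balance we can compute the variance as well. Write $\hat\beta_t(K)$ for (2) with $r_L=0$, and define
$$\omega(x)=Vx+U\frac{\kappa x^2}{1-\kappa x},\qquad0\le x<1/\kappa.$$

**Theorem 5.4** (Exact balance). *Let $r_L=0$, let Assumptions 1–5 hold for each of finitely many kernels $K^{(j)}$, and suppose $\inf_\rho\|\alpha_0-b'\rho\|\to0$. Let $G^{(j)}$ be the effective kernel of $K^{(j)}$ at load $\kappa$. Then the variables*
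$$\sqrt{nh}\,\big\{\hat\beta_t(K^{(j)})-\beta_t-h^2B\mu_2(G^{(j)})\big\}$$
*are jointly asymptotically normal, with mean zero and covariances $\omega\big(\int G^{(j)}G^{(l)}\big)$.*

### 5.3 Choice of Kernel

Keep the assumptions of Theorem 5.4 and suppose $B\neq0$. Set $h=n^{-1/5}$, absorbing the bandwidth constant into $K$. If the effective kernel is $G$, the limit law of $n^{2/5}\{\hat\beta_t(K)-\beta_t\}$ has second moment
$$\mathcal R(G)=B^2\mu_2(G)^2+\omega\Big(\int G^2\Big).$$
We call this the risk.

An oracle that knows $\gamma_0$ and $\alpha_0$ has risk $B^2\mu_2(K)^2+V\int K^2$. Its minimum $\mathcal R_0$ over nonnegative kernels is attained by the Epanechnikov (1969) kernel with half-width $H_0=\{15V/(4B^2)\}^{1/5}$.

**Theorem 5.5** (The best single kernel). *The infimum of the risk over kernels satisfying Assumption 4 is $\mathcal R(G^*)$, where*
$$G^*(u)=\min\{1/\kappa,\ (a-\nu u^2)_+\}$$
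*and $a,\nu>0$ uniquely solve $\int G^*=1$ and $B^2\mu_2(G^*)=\nu\,\omega'(\int G^{*2})$. The infimum exceeds both $\mathcal R_0$ and $B^2\kappa^4/144$. Let*
$$\kappa^*=\frac43\Big\{\frac{15(V+24U)}{4B^2}\Big\}^{1/5}.$$

1. *If $\kappa<\kappa^*$, then $G^*$ is an Epanechnikov density, and the unique optimal kernel is $K\propto G^*/(1-\kappa G^*)$.*
2. *If $\kappa\ge\kappa^*$, then $G^*(0)=1/\kappa$ and no bounded kernel is optimal. The effective kernels of every minimizing sequence converge to $G^*$ in $L_2$.*

The proof of Lemma A.4 shows that $\kappa G(u_i)$ is the limiting leverage of observation $i$. Above the threshold, nearly optimal fits therefore nearly interpolate the observations closest to $t$. Belkin, Rakhlin and Tsybakov (2019) showed that singular, interpolating kernels can attain optimal rates. Here optimizing the constant forces the singularity.

The loss in Theorem 5.5 comes from using only one kernel. Let $G$ be any bounded symmetric density with compact support. For a large fixed $L$, define
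$$G^{(0)}=\frac{1\{|u|\le L\}}{2L},\qquad G^{(1)}=\Big(1-\frac1L\Big)G^{(0)}+\frac1LG,\qquad K^{(j)}\propto\frac{G^{(j)}}{1-\kappa G^{(j)}},$$
$$\tilde\beta_t=L\,\hat\beta_t(K^{(1)})-(L-1)\,\hat\beta_t(K^{(0)}).$$
This has the form of a generalized jackknife (Schucany and Sommers, 1977). Its purpose here is to cancel the nonlinear part of $\omega$.

**Theorem 5.6** (Two kernels). *For every $\kappa\in(0,\infty)$ and all large $L$, the weights of $\tilde\beta_t$ balance the whole dictionary exactly with probability tending to one, and*
$$\sqrt{nh}\,\{\tilde\beta_t-\beta_t-h^2B\mu_2(G)\}\to_dN(0,V_L),\qquad V_L=V\int G^2+O(1/L).$$
*The same holds if $\kappa$ is replaced by $p/\sum_iG^{(0)}(u_i)$ in the construction. With the oracle's Epanechnikov kernel as $G$, the risk is $\mathcal R_0+O(1/L)$.*

This applies even when the dictionary has many times more terms than the oracle's window has observations.

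## 6 Numerical examples

The numbers in this section evaluate the limit formulas; they are not simulations. The table uses the Gaussian kernel, exact balance and homoskedastic errors. Bias and variance are shown relative to the usual formulas.

| Load $\kappa$ | Bias ratio | Variance ratio | Out-of-sample mass $\Lambda_\kappa$ |
|---|---|---|---|
| 0 | 1 | 1 | 1 |
| 0.937 | 1.15 | 1.21 | 1.34 |
| 1.516 | 1.26 | 1.38 | 1.65 |
| 7.944 | 5.5 | 6.5 | 940 |

Under homoskedasticity, the threshold $\kappa^*$ is reached when $p$ is $\frac23\,25^{1/5}\approx1.27$ times the number of observations in the oracle's window. At that point the best single-kernel risk is $9\cdot25^{-1/5}\mathcal R_0\approx4.73\,\mathcal R_0$. With $H_0=1$ and $L=10$, the two-kernel estimator has risk about $1.25\,\mathcal R_0$.

## 7 Conclusion

When the number of selected terms is comparable to the local sample size, automatic debiasing weights do not follow the kernel that the researcher chose. They follow $G_{\hat\kappa}$, which can be computed from the Lasso output. This changes the bias and the optimal kernel, and under exact balance the loss can be removed with a second kernel.

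We have not covered dictionaries with $p/N\to\infty$ or data-driven penalties. Our optimality statements compare kernel estimators and are not minimax bounds over all estimators.

## Appendix A: Stage 1

### A.1 Preliminaries

We write "w.h.p." for "with probability tending to one". Put
$$k_i=K(u_i),\quad Q=\frac1N\sum_ik_ib_ib_i',\quad m=\hat M,\quad \rho=f_0\hat\rho,\quad z_i=b_i'\rho.$$
Then $w_i=k_iz_i/N$, and $\rho$ minimizes $\frac12\rho'Q\rho-m'\rho+r_L|\rho|_1$. A subscript $-i$ means that observation $i$ is dropped from both $Q$ and $m$, with the normalizations unchanged. Let $z_i^-=b_i'\rho_{-i}$.

Fix $\bar K(u)=e^{-|u|/C_0}$, with $C_0$ so large that $K$ times any polynomial is $O(\bar K)$. Write $\bar k_i=\bar K(u_i)$.

Let $E_t$ integrate over a fresh $X$ drawn from its law given $T=t$, and let $\Sigma_t=E_t[bb']$. This law satisfies Assumption 3. A change of variables gives
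$$\frac nNE[F(u_1,X_1)]=\int E_t\Big[F(u,X)\frac{f(t+hu|X)}{f(t|X)}\Big]du,\tag{A1}$$
where the density ratio is bounded and equals $1+O(h|u|)$.

Let $\eta$ be coordinatewise soft thresholding at $r_L$, and put $y=\rho+m-Q\rho$. The first-order conditions are
$$\rho=\eta(y),\qquad \Psi_Q(y):=Q\eta(y)+y-\eta(y)=m.$$
Suppose $cI\preceq Q\preceq CI$. Both $\eta(y)$ and $y-\eta(y)$ are coordinatewise nondecreasing, so differences between any two points satisfy
$$(\Delta\eta)'\Delta\Psi_Q\ge c|\Delta\eta|^2.\tag{A2}$$
Hence $|\Delta\eta|\le C|\Delta\Psi_Q|$, and then $|\Delta y|\le C|\Delta\Psi_Q|$. The Lasso has a solution for every $m$, so $\Psi_Q$ is a Lipschitz bijection with a Lipschitz inverse.

We use three published results. Let $x_1,\dots,x_J$ be i.i.d. in $\mathbb R^q$, with $E[xx']=I$ and $E(v'x)^4\le C|v|^4$. Let $S=\sum_jx_jx_j'$.

- **(F1)** If $|x|^2\le Cq$, then $\|S\|\le C'(J+q)$ with probability at least $1-1/q$. This is Tikhomirov (2018, Theorem 1), after attaching random signs and enlarging the sample to size at least $2q$.
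- **(F2)** If $q/J\to0$, then $S/J\succeq I/2$ w.h.p. (Oliveira, 2016, Theorem 1.1).
- **(F3)** Suppose $q/J\to y_0\in(0,1)$ and $E|x'Ax-\operatorname{tr}A|^2=o(q^2)$ for all sequences $A$ of bounded norm. Then the spectral distribution of $S/J$ converges to the Marchenko–Pastur law, whose support starts at $(1-\sqrt{y_0})^2$ (Bai and Zhou, 2008, Theorem 1.1).

The condition in (F3) follows from (4), because $|b|^2\le Cp$.

**Lemma A.1.** *W.h.p., $cI\preceq Q_{-i}\preceq Q\preceq CI$ for all $i$.*

*Proof.* For the upper bound, group the observations into bins $j\le|u_i|<j+1$ with $j\le C\log n$. W.h.p. each bin has at most $CN$ observations. Given bin membership, their covariates are i.i.d., with a density relative to $F_X$ that is bounded above and below. By (F1) and a union bound, bin $j$ contributes at most $Ce^{-j/C}$ to $\|Q\|$. The remaining observations contribute $o(1)$.

For the lower bound, choose $\epsilon>0$ so that the bounded set $D=\{K\ge\epsilon\}$ has measure $|D|>\kappa$. Split the indices into a fixed number $J$ of nearly equal blocks, with $(1-2/J)|D|>\kappa$. Omit one block. Form $N^{-1}\sum 1\{u_i\in D\}b_ib_i'$ over $J-2$ of the other blocks and over the last one, and call these matrices $S_1$ and $S_2$.

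By (F3), the eigenvectors of $S_1$ with eigenvalue below a small $c$ span a space $\mathcal V$ of dimension $o_p(p)$. Since $S_2$ is independent of $\mathcal V$, (F2) gives $v'S_2v\ge c|v|^2$ on $\mathcal V$ w.h.p. Also $\|S_2\|\le C$ by (F1). For a unit vector $v=v_1+v_2$ with $v_1\in\mathcal V$ and $v_2\perp\mathcal V$,
$$v'S_1v\ge c|v_2|^2,\qquad |S_2^{1/2}v|\ge\sqrt c\,|v_1|-\sqrt C\,|v_2|.$$
At least one of these is bounded away from zero. Finally, $Q_{-i}\succeq\epsilon(S_1+S_2)$ for every $i$ in the omitted block. Take a union bound over the $J$ blocks. ∎

Since $|Eb|\le C$ and $|m-Eb|^2=O_p(p/n)$, the norms of $\rho$ and of all $\rho_{-i}$ are at most $C$ w.h.p. The first-order conditions give
$$\Psi_{Q_{-i}}(y)=m_{-i}-\lambda_ib_i/N,\qquad \lambda_i:=k_iz_i-N/n.\tag{A3}$$
By (A2), $\lambda_i(z_i-z_i^-)\le0$. Multiplying by $k_i$ gives $\lambda_i^2\le\lambda_i(k_iz_i^--N/n)$. Therefore
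$$|\lambda_i|\le k_i|z_i^-|+N/n,\qquad |\rho-\rho_{-i}|\le|y-y_{-i}|\le C|\lambda_i|/\sqrt N.\tag{A4}$$
In particular $|z_i|\le C(1+|z_i^-|)$. Because $\rho_{-i}$ is independent of $W_i$, the fourth-moment bound and (A1) yield
$$\frac1N\sum_i\bar k_i\{(z_i^-)^4+z_i^4\}=O_p(1),\qquad \max_i|\rho-\rho_{-i}|=O_p(N^{-1/4}).\tag{A5}$$
These statements, and Lemma A.3 below, also apply to the sample with one observation removed.

### A.2 Leave-One-Out Lemmas

**Lemma A.2.** *Let each of $v,v^*$ be either a bounded nonrandom vector or $A\rho$, where $A$ is nonrandom with bounded norm. The two may use different kernels. If $|\phi|\le C\bar K$ and $|g|\le C$, then*
$$\frac1N\sum_i\phi(u_i)g(X_i)(b_i'v_{-i})(b_i'v^*_{-i})=\Big(\int\phi\Big)\,v'E_t[gbb']v^*+o_p(1).$$
*The function $\phi$ may include factors $(1+\tau K)^{-1}$ with random $\tau\in[0,C]$.*

*Proof.* Project all the vectors onto a large fixed ball. W.h.p. this changes neither side. Let $\xi_i$ be the $i$th summand minus its expectation over $W_i$. By (A1) and (A5), these expectations, summed and divided by $N$, give the right side. It remains to show that $N^{-2}E(\sum_i\xi_i)^2\to0$.

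The diagonal terms contribute $O(1/N)$. For $i\ne j$, define $\xi_i^j$ in the same way with observation $j$ also removed. Conditional centering gives
$$E[\xi_i\xi_j]=E[(\xi_i-\xi_i^j)(\xi_j-\xi_j^i)].$$
Put $\pi_i=\bar k_i+h$ and $\Delta_{ij}=|v_{-i}-v_{-ij}|+|v^*_{-i}-v^*_{-ij}|$. By (A1) and the fourth-moment bound, the expectation of $(\xi_i-\xi_i^j)^2/\pi_i$ over $W_i$ is at most $Ch\Delta_{ij}^2$. Cauchy–Schwarz and symmetry give
$$|E[\xi_i\xi_j]|\le E[\pi_j(\xi_i-\xi_i^j)^2/\pi_i]\le Ch\,E[\pi_j\Delta_{ij}^2].$$
The off-diagonal terms thus contribute at most $C\,E[\max_{j}\Delta_{1j}^2\cdot N^{-1}\sum_j\pi_j]$. The maximum is bounded and is $o_p(1)$ by (A5), while the second factor is bounded in $L_2$. So this tends to zero.

For random $\tau$, use a finite grid. Both sides are Lipschitz in $\tau$ with an $O_p(1)$ constant. ∎

The next lemma says that few terms are close to entering or leaving the model.

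**Lemma A.3.** *If $r_L>0$ and $\epsilon_n=o(n^{-1/2})$, then $\#\{j:\ ||y_j|-r_L|\le\epsilon_n\}=o_p(p)$.*

*Proof.* Choose a fixed $d>0$ with $P(|T-t|>d\mid X)\ge1/2$. Call observation $i$ *far* if $|T_i-t|>d$. Condition on the set of far indices and on all the other observations. Let $Q^\circ$ be $Q$ without the far observations, so $Q^\circ$ is now fixed. For large $n$, $\|Q-Q^\circ\|\le n^{-2}$. We may assume that at least $n/3$ observations are far and that $cI\preceq Q^\circ\preceq CI$.

Let $m_0$ be the conditional mean of $m$, and put $\varsigma=\sqrt{p/n}$. We first show that, for fixed $\epsilon\in(0,1)$ and large $n$,
$$\sup_vP(|m-v|\le\epsilon\varsigma)\le(C\epsilon)^{p-1},\tag{A6}$$
with $C$ independent of $\epsilon$.

Let $Z$ be $\sqrt n(m-m_0)$ without its first coordinate. The far covariates are i.i.d., with density in $[1/2,2]$ relative to $F_X$. Their nonconstant dictionary terms therefore have covariance at least $cI$, and bounded third moments in every direction. A Taylor expansion gives
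$$|Ee^{\mathrm i\vartheta'Z}|\le e^{-c|\vartheta|^2}\qquad\text{for }|\vartheta|\le c\sqrt n.$$
We now use Esseen's smoothing argument. With $\zeta\sim N(0,I_{p-1})$,
$$P(|Z-v|\le\epsilon\sqrt p)\le e^{p/2}Ee^{-|Z-v|^2/(2\epsilon^2)}\le e^{p/2}\Big\{Ee^{-c|\zeta|^2/\epsilon^2}+P(|\zeta|>c\epsilon\sqrt n)\Big\}.$$
The first term in braces is at most $(C\epsilon)^{p-1}$. The second is at most $2^{p/2}e^{-c^2\epsilon^2n/4}$, which is eventually below $\epsilon^{p-1}$ because $p=o(n)$. This proves (A6).

Fix $\delta\in(0,1)$ and $R\geq1$. Outside an event of probability $C/R^2+o(1)$, we have $|m-m_0|\le R\varsigma$ and $|\Psi_{Q^\circ}(y)-m|\le Cn^{-2}$. Then $y$ lies within $CR\varsigma$ of the fixed point $\Psi_{Q^\circ}^{-1}(m_0)$.

Suppose also that at least $\delta p$ coordinates of $y$ are within $\epsilon n^{-1/2}$ of $\pm r_L$. Then $y$ is within $\epsilon\varsigma$ of one of at most $3^p$ fixed affine spaces of dimension at most $(1-\delta)p$. Take an $\epsilon\varsigma$-net of the relevant ball in each space, and apply $\Psi_{Q^\circ}$. We find that $m$ lies in one of at most $3^p(CR/\epsilon)^{(1-\delta)p}$ fixed balls of radius $C\epsilon\varsigma$.

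By (A6), this has probability at most $(CR)^p\epsilon^{\delta p-1}$, which tends to zero for a small fixed $\epsilon$. Letting $R\to\infty$ completes the proof. ∎

Let $S$ be the selected set, with $S=\{1,\dots,p\}$ if $r_L=0$. Let $R$ be $(Q_{SS})^{-1}$ padded with zeros, and put $\tau=\operatorname{tr}(\Sigma_tR)/N$. W.h.p. $\tau\in[0,C]$.

**Lemma A.4.** *We have*
$$\frac1N\sum_i\bar k_i\Big(z_i-\frac{z_i^-}{1+\tau k_i}\Big)^2\to_p0,\qquad \tau=\hat\kappa\Lambda_{\hat\kappa}+o_p(1).$$

*Proof.* We first work under the law with density $\bar k_1/E\bar k_1$ relative to the sampling law. Under it, $W_1$ is independent of the other observations, whose law is unchanged. The law of $X_1$ has a bounded density relative to $F_X$. Symmetric events that hold w.h.p. still do so, because $N^{-1}\sum_i\bar k_i$ is bounded in $L_2$. In particular $z_1^-$ and $\lambda_1$ are $O_p(1)$.

*Step 1: the selected set is stable.* Suppose $r_L>0$. Since $nh^2\to\infty$, we can choose $1/N\ll\epsilon_n\ll n^{-1/2}$. Let $J$ be the set of coordinates of $y_{-1}$ within $\epsilon_n$ of $\pm r_L$. Let $D$ be the symmetric difference of $S$ and $S_{-1}$. By Lemma A.3 and (A4),
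$$|J|=o_p(N),\qquad |D|\le|J|+|y-y_{-1}|^2/\epsilon_n^2=o_p(N).$$
Put $x=R_{-1}b_1$, $\zeta=b_1-Q_{-1}x$ and $v=x+\zeta$. The vector $x$ is supported on $S_{-1}$, and $\zeta$ on its complement. Also $v$ is the image of $b_1$ under a matrix that is independent of $W_1$ and bounded w.h.p. Hence $\sum_jv_j^4=O_p(N)$, and Cauchy–Schwarz gives
$$|v_J|^2+|v_D|^2=o_p(N).\tag{A7}$$

*Step 2: linearization.* Put $\tilde y=y_{-1}-\lambda_1v/N$ and $e=\eta(\tilde y)-\rho_{-1}+\lambda_1x/N$. We always have $|e_j|\le|\lambda_1v_j|/N$, and $e_j=0$ unless coordinate $j$ reaches a threshold between $y_{-1}$ and $\tilde y$. Thus
$$N|e|^2\le\frac{\lambda_1^2|v_J|^2}N+\frac{\lambda_1^4\sum_jv_j^4}{N(N\epsilon_n)^2}=o_p(1).$$
Direct substitution gives
$$\Psi_{Q_{-1}}(\tilde y)=m_{-1}-\lambda_1b_1/N+(Q_{-1}-I)e.$$
Comparing with (A3), we get $|y-\tilde y|\le C|e|$, and so $|\rho-\rho_{-1}+\lambda_1x/N|\le C|e|$. Multiply by $b_1'$ and put $q=b_1'x/N$. Since $N/n\to0$,
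$$(1+k_1q)z_1=z_1^-+o_p(1).\tag{A8}$$
When $r_L=0$, both steps hold with $J=D=\varnothing$ and $e=0$.

*Step 3: replacing $q$ by $\tau$.* By (4), $q=\operatorname{tr}(\Sigma_tR_{-1})/N+o_p(1)$. Adding or deleting one index changes a padded inverse by a matrix of rank one. So $R-R_{-1}$ has bounded norm and rank at most $1+|D|$. Hence $q=\tau+o_p(1)$.

*Step 4: leverage.* Let $x^*$ be supported on $S$ and solve $(Q_{-1})_{SS}\,x^*_S=(b_1)_S$. Then
$$(Q_{-1})_{SS}(x^*-x)_S=\zeta_S+(Q_{-1})_{SS^c}\,x_{S^c}.$$
Both $\zeta_S$ and $x_{S^c}$ are supported in $D$, so $|x^*-x|\le C|v_D|$. By (A7), $b_1'x^*/N=\tau+o_p(1)$. The Sherman–Morrison formula now gives
$$b_1'Rb_1/N=\tau/(1+\tau k_1)+o_p(1).\tag{A9}$$

*Step 5: averaging.* Return to the sampling law. By exchangeability, an error $\xi_1$ that is $o_p(1)$ under the tilted law satisfies $N^{-1}\sum_i\bar k_i\min(1,|\xi_i|)\to_p0$. So (A8), Step 3 and the fourth moments in (A5) prove the first claim.

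For the second, note that $\hat s=\operatorname{tr}(QR)=\sum_ik_ib_i'Rb_i/N$, and that $b_i'Rb_i/N\le C$ w.h.p. By (A9) and Lemma A.2,
$$\hat\kappa=\int\frac{\tau K}{1+\tau K}+o_p(1).$$
The integral has a derivative in $\tau$ that is bounded away from zero on bounded intervals. By (3), it equals $\hat\kappa$ at $\tau=\hat\kappa\Lambda_{\hat\kappa}$. This value is bounded, because $\hat\kappa\le p/N\to\kappa<\bar\kappa$. ∎

### A.3 The Effective Kernel

**Proof of Theorem 5.1.** By Lemma A.4, we may replace $z_i$ by $z_i^-/(1+\tau k_i)$ in the weighted sums below. Moreover,
$$K/(1+\tau K)=\{1+o_p(1)\}\,G_{\hat\kappa}/\Lambda_{\hat\kappa}$$
uniformly in $u$. Apply Lemma A.2 with $v=\rho$, taking $v^*$ to be first the vector $(1,0,\dots,0)'$ and then $\rho$. This gives
$$\sum_iw_i\phi(u_i)g(X_i)=\Lambda_{\hat\kappa}^{-1}\Big(\int\phi G_{\hat\kappa}\Big)E_t[g\,b'\rho]+o_p(1),\tag{A10}$$
$$N\sum_iw_i^2g(X_i)=\Lambda_{\hat\kappa}^{-2}\Big(\int G_{\hat\kappa}^2\Big)E_t[g\,(b'\rho)^2]+o_p(1).\tag{A11}$$
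Since $E_t[g\,b'\rho]=\int g\,(\hat\alpha/\alpha_0)\,dF_X$, the case $\phi=1$ of (A10) is (6). Substituting it back gives (5).

If $r_L\sqrt p\to0$, then $|\rho-Q^{-1}m|\le Cr_L\sqrt p\to0$ w.h.p. Apply (6) with $g=1$ to both the penalized and the unpenalized fits. We obtain $\Lambda_{\hat\kappa}=\Lambda_\kappa+o_p(1)$, and strict monotonicity gives $\hat\kappa\to_p\kappa$. ∎

**Proof of Corollary 5.2.** For large $k$, define $u_0>0$ by $e^{u_0^2/2}=k\Lambda_k/\sqrt{2\pi}$. Then $u_0\to\infty$, and
$$kG_k(u)=\frac1{1+e^{(u^2-u_0^2)/2}},\qquad \big|kG_k(u)-1\{|u|\le u_0\}\big|\le e^{-u_0||u|-u_0|/2}.$$
The bound has integral $O(1/u_0)$ and second moment $O(u_0)$. Thus $k=2u_0+O(1/u_0)$, and the three claims follow. ∎

## Appendix B: Normality Proof

**Proof of Theorem 5.3.** By Cauchy–Schwarz, (A1) and (A5), any nonrandom function $e$ satisfies
$$\Big|\sum_iw_ie(X_i)\Big|+\Big|\frac1n\sum_ie(X_i)\Big|=O_p(\|e\|).\tag{B1}$$
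Take $e=\gamma_0(t,\cdot)-b'\theta$. Rearranging (2) gives
$$\begin{aligned}\hat\beta_t-\beta_t={}&\sum_iw_i\{Y_i-\gamma_0(t,X_i)\}+\Big\{\frac1n\sum_i\gamma_0(t,X_i)-\beta_t\Big\}\\&+\Big(\hat M-\sum_iw_ib_i\Big)'(\hat\theta-\theta)+\sum_i\Big(w_i-\frac1n\Big)e(X_i).\end{aligned}$$
The second term is $O_p(n^{-1/2})$. The last two are $o_p(N^{-1/2})$, by (1), (B1) and Assumption 5.

*Bias.* Because $K$ is symmetric, the weights are measurable with respect to $\mathcal F=\sigma(X_i,|T_i-t|:i\le n)$. Conditioning on $\mathcal F$ lets us average over the signs of $T_i-t$ while holding the weights fixed. Write $\gamma_\pm=\gamma_0(t\pm s,x)$ and $f_\pm=f(t\pm s|x)$. Then
$$E\big[Y\,\big|\,|T-t|=s,X=x\big]=\frac{\gamma_++\gamma_-}2+\frac{\gamma_+-\gamma_-}2\,\frac{f_+-f_-}{f_++f_-}=\gamma_0(t,x)+s^2B_0(x)+O(s^3).$$
The remainder is uniform, by Taylor's theorem for small $s$ and by boundedness otherwise. Its total contribution is $O_p(h^3)=o_p(N^{-1/2})$.

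By (1), (B1) and Assumption 5, $\sum_iw_iB_0(X_i)=B+o_p(1)$. Apply (5) with $\phi(u)=u^2$ and $g=B_0$. With $\varepsilon_i=Y_i-E[Y_i|\mathcal F]$, we obtain
$$\hat\beta_t-\beta_t-h^2B\mu_2(G_{\hat\kappa})=\sum_iw_i\varepsilon_i+o_p(N^{-1/2}).\tag{B2}$$

*Normality.* Given $\mathcal F$, the $\varepsilon_i$ are independent and centered, with bounded fourth moments. Their variances satisfy $\sigma_i^2=\sigma^2(t,X_i)+O(h|u_i|)$ and $\sigma_i^2\ge1/C$. By (A5),
$$N\sum_iw_i^2=O_p(1),\qquad N^2\sum_iw_i^4=O_p(1/N).$$
By (A11), Jensen's inequality and (6), $N\sum_iw_i^2\ge\int G_{\hat\kappa}^2+o_p(1)$, which is bounded away from zero. Lyapunov's theorem, applied conditionally, gives
$$\sum_iw_i\varepsilon_i\Big/\Big(\sum_iw_i^2\sigma_i^2\Big)^{1/2}\to_dN(0,1).$$

*Variance estimation.* The pilot regression uses of order $n\sqrt h\gg p$ observations, so (F2) bounds its Gram matrix from below. Its coefficient $\tilde\theta$ therefore satisfies
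$$|\tilde\theta-\theta|^2=O_p\{p/(n\sqrt h)+h+\|e\|^2\}=o_p(1).$$
Write $Y_i-\tilde\gamma(X_i)=\varepsilon_i+\Delta_i$. The $\Delta_i$ are bounded, and $\|Q\|\le C$ gives $N^{-1}\sum_ik_i\Delta_i^2\to_p0$. Cauchy–Schwarz and (A5) then give $N\sum_iw_i^2\Delta_i^2\to_p0$. The conditional Chebyshev inequality gives $N\sum_iw_i^2(\varepsilon_i^2-\sigma_i^2)\to_p0$. Hence $\hat V_t=nh\sum_iw_i^2\sigma_i^2+o_p(1)$. ∎

**Proof of Theorem 5.4.** By (B2) and the Cramér–Wold device, it is enough to find the limiting conditional covariances. Take two kernels, possibly equal, and index their quantities by 1 and 2. In this proof $\Lambda_1,\Lambda_2$ denote their constants at load $\kappa$. Put $x=\int G^{(1)}G^{(2)}$, which is less than $1/\kappa$.

The weights are invariant to invertible linear transformations of $b$, so we may use coordinates in which $\Sigma_t=I$. Let $M=Eb=E_t[f_0\alpha_0b]$. Then $b'M$ is the projection of $f_0\alpha_0$ on the dictionary, so $E_t(b'M-f_0\alpha_0)^2\to0$.

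For bounded $g$, put $A=E_t[gbb']$ and $\Gamma_g=\rho_1'A\rho_2/(\Lambda_1\Lambda_2)$. As in (A11),
$$N\sum_iw_{1i}w_{2i}\,g(X_i)=x\,\Gamma_g+o_p(1).\tag{B3}$$
We find $\Gamma_g$ by computing $m'A\rho_2$ in two ways.

First, for bounded nonrandom $v$, Lemmas A.2 and A.4 give
$$v'm=v'Q_2\rho_2=\frac1N\sum_ik_{2i}z_{2i}\,b_i'v=v'\rho_2/\Lambda_2+o_p(1).$$
Taking $v=AM$ and using $|m-M|\to_p0$,
$$m'A\rho_2=\Lambda_2f_0^2E_t[g\alpha_0^2]+o_p(1).\tag{B4}$$

Second, $m=Q_1\rho_1$, and (A3) gives $\rho_2=\rho_{2,-i}-\lambda_{2i}Q_{2,-i}^{-1}b_i/N$. Therefore
$$m'A\rho_2=\frac1N\sum_ik_{1i}z_{1i}\Big\{b_i'A\rho_{2,-i}-\lambda_{2i}\frac{b_i'AQ_{2,-i}^{-1}b_i}N\Big\}.$$
As in Steps 3 and 5 of Lemma A.4, the bounded quadratic form can be replaced by
$$\frac{\operatorname{tr}(AQ_2^{-1})}N=\frac{E_t[g\,b'Q_2^{-1}b]}N=E_t[g]\,\kappa\Lambda_2+o_p(1).$$
The last equality uses (4) and Lemma A.4. Since $\lambda_{2i}=k_{2i}z_{2i}-N/n$, Lemma A.2 and (B3) now give
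$$m'A\rho_2=\Lambda_2\{\Gamma_g-\kappa xE_t[g]\,\Gamma_1\}+o_p(1),\tag{B5}$$
where $\Gamma_1$ is $\Gamma_g$ for $g\equiv1$.

Equate (B4) and (B5), first for $g\equiv1$ and then for general $g$. This yields
$$\Gamma_g=f_0^2\Big\{E_t[g\alpha_0^2]+\frac{\kappa x}{1-\kappa x}E_t[g]\,E_t[\alpha_0^2]\Big\}+o_p(1).$$
Finally, take $g=\sigma^2(t,\cdot)$ in (B3). Since $nh=N/f_0$ and $f_0E_t[g\alpha_0^2]=E[g\alpha_0]$, the conditional covariance converges to $\omega(x)$. ∎

## Appendix C: Choice of Kernel

By (3), every effective kernel satisfies $\sup G<1/\kappa$. Conversely, let $G$ be a symmetric density with compact support and $\sup G<1/\kappa$. Then $K\propto G/(1-\kappa G)$ satisfies Assumption 4 and has effective kernel $G$.

**Proof of Theorem 5.5.** For $\nu>0$, let $G^\nu=\min\{1/\kappa,(a_\nu-\nu u^2)_+\}$, with $a_\nu$ chosen so that $\int G^\nu=1$. Put $x_\nu=\int(G^\nu)^2$. At each $u$, the value $G^\nu(u)$ minimizes $G^2+2(\nu u^2-a_\nu)G$ over $[0,1/\kappa]$. So every density $G\le1/\kappa$ satisfies
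$$\int G^2+2\nu\mu_2(G)\ge x_\nu+2\nu\mu_2(G^\nu)+\int(G-G^\nu)^2.\tag{C1}$$
Applying (C1) at two values of $\nu$ shows that $\mu_2(G^\nu)$ is nonincreasing and $x_\nu$ is nondecreasing. Both are continuous. As $\nu\to0$, $\mu_2(G^\nu)\to\infty$ and $x_\nu\to0$. As $\nu\to\infty$, $x_\nu\to1/\kappa$, because the set where $0<G^\nu<1/\kappa$ has measure at most $2(\kappa\nu)^{-1/2}$.

The derivative $\omega'(x)=V+U\{(1-\kappa x)^{-2}-1\}$ is positive and increasing. Hence
$$D(\nu)=\nu\,\omega'(x_\nu)-B^2\mu_2(G^\nu)$$
is strictly increasing and has a unique zero $\nu^*$. Let $G^*=G^{\nu^*}$. The function $(\mu,x)\mapsto B^2\mu^2+\omega(x)$ is convex, so its tangent plane and (C1) give
$$\mathcal R(G)-\mathcal R(G^*)\ge\omega'(x_{\nu^*})\int(G-G^*)^2.\tag{C2}$$
The dilations $G^*(u/\ell)/\ell$ with $\ell>1$ are effective kernels, and their risks tend to $\mathcal R(G^*)$ as $\ell\downarrow1$. So $\mathcal R(G^*)$ is the infimum.

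It exceeds $\mathcal R_0$ because $\omega(x)>Vx$. It exceeds $B^2\kappa^4/144$ because any density bounded by $1/\kappa$ has $\mu_2\ge\kappa^2/12$.

An Epanechnikov density of half-width $H$ has height $3/(4H)$, and
$$\nu=\frac3{4H^3},\qquad\mu_2=\frac{H^2}5,\qquad x_\nu=\frac3{5H}.$$
The cap is first reached at $H=3\kappa/4$, where $\kappa x_\nu=4/5$ and $\omega'(x_\nu)=V+24U$. So $\sup G^*<1/\kappa$ exactly when $D>0$ at this point. That condition is $(3\kappa/4)^5<15(V+24U)/(4B^2)$, or $\kappa<\kappa^*$. Both cases now follow from (C2). ∎

**Proof of Theorem 5.6.** Take $L$ so large that $G$ is supported in $[-L,L]$ and both $G^{(j)}$ have supremum below $1/\kappa$. Then $K^{(j)}$ has effective kernel $G^{(j)}$. Both sets of weights balance exactly w.h.p., and the coefficients $L$ and $1-L$ sum to one. So the combined weights also balance exactly.

Since $LG^{(1)}-(L-1)G^{(0)}=G$, Theorem 5.4 gives normality with bias $h^2B\mu_2(G)$. For the variance, note that
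$$\int(G^{(0)})^2=\int G^{(0)}G^{(1)}=x_0:=\frac1{2L},\qquad \int(G^{(1)})^2=x_1:=x_0+\frac{\int G^2-x_0}{L^2}.$$
Because $\omega(0)=0$ and $\omega'(x)=V+O(x)$ near zero,
$$V_L=\omega(x_0)+L^2\{\omega(x_1)-\omega(x_0)\}=V\int G^2+O(1/L).$$

The estimate of $\kappa$ is consistent and $\mathcal F$-measurable. It leaves $K^{(0)}$ unchanged and multiplies $K^{(1)}$ by $1+o_p(1)$, uniformly in $u$. By Lemma A.1, $Q$ and $\rho$ change by $o_p(1)$ in norm. The change in the weights therefore satisfies $N\sum_i(\Delta w_i)^2\to_p0$.

Both versions balance exactly, so the estimator changes by $L\sum_i\Delta w_i(Y_i-b_i'\theta)$. Given $\mathcal F$, this has variance $o_p(1/N)$. Its conditional mean is $o_p(N^{-1/2})$ by Cauchy–Schwarz, since
$$\sum_{|u_i|\le L}\big(E[Y_i|\mathcal F]-b_i'\theta\big)^2=O_p\big(Nh^4+N\|\gamma_0(t,\cdot)-b'\theta\|^2\big)=O_p(1).$$
The limit is therefore unchanged. ∎
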